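\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\begin{document}

\title{Dimension and Memory of the Code of a Smooth, Reliable Neuron in White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spike-triggered analysis describes a neuron by linear features of its stimulus. We determine how well the best such description performs as the number $n$ of features grows. We treat smooth differential-equation neurons driven by white-noise current of any strength, with spikes marked by a threshold on a variable that does not receive the noise directly. If the neuron is reliable and its spike times depend on the curvature of the dynamics in the voltage, the best timing precision is of order $n^{-3/2}$. We find the exact limiting tradeoff between precision and the fraction of spikes detected, optimized over all filters and all output nonlinearities. It is set by the quadratic variation of the derivative of the single-trial phase-resetting curve. If this curve also decays at the Lyapunov rate $\lambda$, then as the resolution $\delta$ tends to zero, the best $\delta^{-p}$ features spanning a time $q\log(1/\delta)$ capture a fraction $\min\{1,3p/2,\lambda q\}$ of the information in a spike. We verify all hypotheses for sinusoidal phase models. For the Hodgkin-Huxley model, with almost any threshold on sodium activation, the limits on what $n$ features can achieve hold without assuming reliability.
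\end{abstract}

\maketitle

The equations of a neuron predict its spikes, but they do not list the stimulus features that those spikes report. Spike-triggered analysis looks for such a list, in the form of a few linear filters followed by a nonlinear decision. Ermentrout, Gal\'an and Urban \cite{egu} connected the two descriptions for regular firing and weak noise: the spike triggered average (STA) is proportional to the derivative of the phase-resetting curve (PRC). The STA is only one feature, however. In simulations of the Hodgkin-Huxley (HH) model, two features recover much of the information in a spike, but not all of it \cite{arcas}. How many features are needed, which ones, and how far back must they reach? We answer these questions in the limit of fine timing, for smooth, reliable, nonlinear neurons at any noise strength. The answer again involves the derivative of the PRC, this time through its roughness on a single trial.

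On the side of dynamics, consider
\begin{equation}\label{model}
dX=F(X)\,dt+e\,dW .
\end{equation}
The first coordinate of $X$ is the voltage $V$, the vector $e$ points along it, and the stimulus $x=dW/dt$ is white noise of intensity $\sigma^2>0$. Other coordinates may be angles. A spike is a time at which $Y=0$ and $\dot Y>0$, where $Y$ is a coordinate other than $V$, such as a gating variable minus a threshold. Let $P$ be the law of a stationary solution and $r$ its firing rate. Let $Q$ be the spike-triggered ensemble, that is, the Palm law of the path seen from a spike at time $0$. If $J(t,t')$ is the Jacobian of the flow from $t'$ to $t$, define for $t\le0$
\begin{equation}\label{prc}
Z(t)=\frac{\nabla Y\,J(0,t)}{\dot Y_0},\qquad \Delta(t)=Z(t)e,\qquad \kappa(t)=Z(t)F_{VV}(X_t).
\end{equation}
Thus $\Delta(t)$ is the single-trial PRC, the advance of the spike per unit voltage kick at time $t$. Its derivative is $\Delta'=-ZF_V$, and the quadratic variation of $\Delta'$ is $\sigma^2\kappa^2dt$.

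On the side of coding, choose $n$ filters $f_i\in L^2(-\infty,0)$. A \emph{detector} is any measurable function $\phi\in[0,1]$ of their outputs $\int f_i\,dW$. It catches a fraction $E_Q\phi$ of the spikes, and it is switched on for a time $E_P\phi/r$ per spike. Put
\[
H_n(w)=\sup\{E_Q\phi:\ E_P\phi\le rw\},
\]
where the supremum is over filters and detectors. Performance is also commonly measured by information \cite{brenner,arcas,sharpee}. Let $Q_\delta$ be $P$ conditioned on a spike in $(0,\delta]$. Let $I_\delta(n,T)$ be the supremum, over $n$ filters supported in $[-T,0]$, of the relative entropy of their outputs under $Q_\delta$ with respect to $P$. It is at most $\log(1/r\delta)+o(1)$, the full information in a reproducible spike.

We use the following hypotheses.
\begin{itemize}
\item[(A)] \emph{Regularity.} $F$ is smooth, and (\ref{model}) has global forward solutions for all continuous $W$. Future increments of $W$ are independent of the past of $X$, and $0<r<\infty$. Let $\Gamma_k$ be one plus the $C^4$ norm of $F$ within distance $1$ of the path on $[k,k+1]$. Then $\Gamma_k$ has moments of all orders.
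\item[(B)] \emph{Nonlinearity.} $Q$-almost surely, $\kappa$ is not identically zero on $[-1,0]$.
\item[(C)] \emph{Reliability.} $X_0$ is a function of the past stimulus, and $t^{-1}\log\|J(t,0)\|\to-\lambda<0$ almost surely.
\item[(D)] \emph{The PRC sees the slowest mode.} $T^{-1}\log\|\Delta\|_{L^2(-T-1,-T)}\to-\lambda$ in $Q$-probability.
\end{itemize}
For a probability density $\nu$ on $(-\infty,0)$, define
\begin{equation}\label{H}
s_\nu^2=\frac{\sigma^4}{6\pi^4}\int_{-\infty}^0\frac{\kappa(t)^2}{\nu(t)^3}\,dt,
\qquad
H(u)=\sup_{\nu,\ \ell}\ E_Q\,G(\ell/s_\nu).
\end{equation}
Here $0/0=0$, $G(z)$ is the probability that a standard normal variable lies in $[-z/2,z/2]$, and $\ell\ge0$ ranges over random variables with $E_Q\ell\le u$. The density $\nu$ describes how the filters are spread over the past, and $s_\nu n^{-3/2}$ is the jitter that they leave. Define $H^B$ in the same way, with $(-\infty,0)$ replaced by $[-B,0]$.

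\begin{theorem}\label{t1}
Under (A) and (B), $\limsup_n H_n(un^{-3/2})\le H^B(u)$ for all $u>0$ and integers $B\ge1$, and $H^B(u)\to0$ as $u\to0$. If (C) also holds, then
\[
\lim_{n\to\infty}H_n(un^{-3/2})=H(u)\qquad\text{for every }u>0,
\]
and $H$ rises continuously from $0$ to $1$.
\end{theorem}

\begin{theorem}\label{t2}
Under (A)--(D), for $0<p<\infty$ and $0<q\le\infty$,
\[
\lim_{\delta\to0}\frac{I_\delta\big(\lfloor\delta^{-p}\rfloor,\ q\log(1/\delta)\big)}{\log(1/\delta)}=\min\Big\{1,\ \frac{3p}{2},\ \lambda q\Big\}.
\]
Hypothesis (D) is not needed when $q=\infty$. Under (A) and (B) alone, the upper limit is at most $\min\{1,3p/2\}$.
\end{theorem}

\bigskip
{\it Theory-}
The proof has two halves. For any filters, we change the power of the stimulus in the directions that they miss, and so move the spike without changing their outputs. We then build filters that leave no more jitter than this argument forces.

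Below, $C$ denotes a constant that may change from line to line, and $O(n^{a+})$ means $O(n^{a+\eps})$ for every $\eps>0$. Similarly, $O(h^{a-})$ means $O(h^{a-\eps})$ for small $h$. Orders of random quantities are understood in probability. We define filter outputs as limits along rapidly converging step-function approximations, so that adding $\psi\in L^2$ to the stimulus adds exactly $\langle f_i,\psi\rangle$ to them. Lemma \ref{rice} shows that they are also defined $Q$-almost surely.

Since $G$ is concave, $H(cu)\le cH(u)$ for $c\ge1$. Hence $H$ is continuous, and likewise $H^B$. H\"older's inequality gives, uniformly in $\nu$ and $B$,
\begin{equation}\label{holder}
s_\nu\ge s_*=\frac{\sigma^2}{\sqrt6\,\pi^2}\Big(\int_{-1}^0|\kappa|^{1/2}dt\Big)^2>0 .
\end{equation}
Therefore $H(u)\le H^B(u)\le Q(s_*<\eps)+u/\eps$, and both functions vanish as $u\to0$.

A shift-invariant property that holds $P$-almost surely also holds $Q$-almost surely. Under both laws, then, $W$ is locally H\"older with every exponent below $1/2$, and is H\"older with exponent $0.9$ on no interval. From $Z'=-Z\,DF$ we get
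\begin{equation}\label{rough}
\Delta'(t)=\Delta'(t')-\kappa(t')(W_t-W_{t'})+O(|t-t'|^{1-}).
\end{equation}
In particular, (B) implies that $\Delta$ is not identically zero on $[-1,0]$.

\step{1. The spike-triggered ensemble.}
Write $g=x/\sigma$, and write $Y,\dot Y$ for the values at time $0$. Let $\Psi$ be a finite-dimensional subspace of $L^2(-B,0)$. Let $\xi$ be the orthonormal coordinates of $g$ in $\Psi$, with standard normal density $\gamma$. Let $\omega^\perp$ consist of the path before $-B$ and the part of the later stimulus orthogonal to $\Psi$. Under $P$, $\xi$ and $\omega^\perp$ are independent. The path $\omega$ up to time $0$ is a smooth function of $\xi$, and $\nabla_\xi Y$ is $\sigma\dot Y$ times the projection of $\Delta$ on $\Psi$.

A \emph{regular set} is a set of paths of the form
\[
\sup_{[-B,0]}|X|\le C,\qquad \dot Y\ge1/C,\qquad|\nabla_\xi Y|\ge1/C .
\]
Within a fixed distance of any $\xi$ in such a set, the Hessian of $Y$ is bounded. Hence
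\begin{equation}\label{slab}
P(|Y|<\eps,\ \omega\text{ in the regular set}\mid\omega^\perp)\le C'\eps .
\end{equation}
We need the following form of Rice's formula (see \cite{aw} for background).

\begin{lemma}\label{rice}
On $\{\nabla_\xi Y\ne0\}$, with $d\mathcal A$ the surface area on $\{\xi:Y=0\}$,
\[
r\,Q(d\omega)=P(d\omega^\perp)\,\gamma(\xi)\,\dot Y^+\,\frac{d\mathcal A(\xi)}{|\nabla_\xi Y|}.
\]
\end{lemma}

\emph{Proof.} Let $f$ be a bounded continuous function of the past path, supported in a regular set. We compute the limit of $(2\eps)^{-1}E_P[f\dot Y;\,|Y|<\eps]$ in two ways. Integrating first over $\xi$, the coarea formula and (\ref{slab}) give the integral of $f$ against the right side.

Alternatively, average over time shifts in $[0,1]$. On each path the average converges to the sum of $f$ over the spikes in $[0,1]$, whose mean is $rE_Qf$. After any time that contributes, $Y$ increases for a time at least $c(1+\|W\|)^{-3}$, where $\|W\|$ is the $1/3$-H\"older seminorm on $[0,2]$. The average is therefore at most $C(1+\|W\|)^3$, and dominated convergence applies. $\square$

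\medskip
The lemma has three consequences.

(a) \emph{Transfer.} Call $\Psi$ a \emph{probe} if $B=1$ and $\Psi$ consists of the polynomials up to some degree. Since $\Delta\not\equiv0$ on $[-1,0]$, the regular sets of probes exhaust $Q$. On each of them, the law of $\omega^\perp$ under $Q$ has a bounded density with respect to $P$. So an estimate passes from $P$ to $Q$ if, for each probe, it holds uniformly over bounded $\xi$. In particular, $Q\ll P$ on the path before time $-1$.

(b) \emph{Gaussian limits.} Let $S_n$ be symmetric trace-class operators on $L^2(-B,0)$ with $\|S_n\|\to0$ and $2\tr S_n^2\to v$. Under $Q$, the variable $\langle g,S_ng\rangle-\tr S_n$ tends in law to a centered normal variable of variance $v$, independent of any fixed random variable. Indeed, under $P$ the limit follows by diagonalizing $S_n$. Resetting finitely many coordinates of $g$ to bounded values changes the variable by $o(1)$. The limit is therefore the same under every law absolutely continuous with respect to $P$. By (a), it is also the same under $Q$ with any bounded weight.

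(c) \emph{Tubes.} Let $\Phi_\alpha$ be a flow of affine maps of $\xi$ that leaves $\phi$ unchanged, and put $L_\alpha=\det(D\Phi_\alpha)\,\gamma(\Phi_\alpha\xi)/\gamma(\xi)$. Let $\Sigma$ be a set of paths with a spike at $0$ and $\partial_\alpha Y\ne0$. Suppose that $(\omega,\alpha)\mapsto\Phi_\alpha\omega$ is injective on $\Sigma\times[-\alpha_0,\alpha_0]$, with image $\mathcal T$. A change of variables at fixed $\omega^\perp$ gives
\begin{equation}\label{tube}
E_P[\phi;\mathcal T]=r\,E_Q\Big[\phi\,\frac{|\partial_\alpha Y|_{\alpha=0}}{\dot Y}\int_{-\alpha_0}^{\alpha_0}L_\alpha\,d\alpha;\ \Sigma\Big].
\end{equation}

\step{2. No filters do better.}
We divide $[-B,0]$ into \emph{cells} $I=[t_I,t_I+h]$. On $L^2(I)$ let $\mathcal K_I$ be the operator of the quadratic form $\int_I(w-\bar w)^2$, where $w$ is a primitive of the argument and $\bar w$ is its mean. Its eigenfunctions and eigenvalues are
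\begin{equation}\label{sines}
\sin\frac{j\pi(t-t_I)}{h},\qquad\frac{h^2}{\pi^2j^2},\qquad j\ge1 .
\end{equation}
Call a path $\eta$ \emph{neutral} if it vanishes at the ends of every cell and has mean zero on every cell. The primitive of a function orthogonal to $1$ and $t$ on each cell is neutral. By (\ref{rough}), the derivative of $Y$ when $W$ moves along a neutral $\eta$ satisfies
\begin{equation}\label{first}
\frac{\partial_\eta Y}{\dot Y}=-\int\Delta'\eta\,dt=\sum_I\kappa(t_I)\int_IW\eta\,dt+O\big(h^{1-}\sup|\eta|\big).
\end{equation}

Take any sequence of $n$-filter detectors with $E_P\phi\le ru\,n^{-3/2}$, and pass to a subsequence along which $E_Q\phi$ tends to its upper limit. Fix $\eps>0$, then $K>3B/\eps$, then a small $\eps'>0$. Choose finitely many disjoint compact sets $\mathcal C_i\subset C[-B,0]$ and nonzero step functions $k_i$ such that
\[
Q\big(\kappa\in\textstyle\bigcup_i\mathcal C_i\big)>1-\eps,\qquad\sup|\kappa-k_i|\le\eps'\ \text{ for }\kappa\in\mathcal C_i .
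\]
We take all $k_i$ constant on a common family of equal \emph{blocks}, and let the cells refine the blocks, with $nh\to K$.

Let $\Pi$ be the orthogonal projection in $L^2(-B,0)$ onto the span of the restricted filters and of the functions $1,t$ on each cell. Its rank is at most $n+2B/h$. For a function $k$, put $A_k=n^2\bigoplus_Ik(t_I)\mathcal K_I$. Fix $i$, let $A$ be $A_{k_i}$ truncated to the first $n$ sines of each cell, and set
\[
S=A-\Pi A\Pi,\qquad M=(1-\Pi)A(1+\Pi),\qquad\rho^2=2\tr S^2 .
\]
The operators $A,S,M$ have finite rank, bounded norm, and Hilbert-Schmidt norm $O(\sqrt n)$. Writing them in blocks with respect to $\Pi$ gives
\begin{equation}\label{alg}
\Pi M=0,\quad M+M^*=2S,\quad\tr AM=\tr SM=\rho^2/2,\quad\tr M^*M\le\rho^2 .
\end{equation}

We first bound $\rho$ from below. A block $b$ contains $N_b=|b|/h$ cells. The diagonal entries of $\Pi$ in the basis (\ref{sines}) lie in $[0,1]$; let $n_b$ be their sum over $b$. The contribution of $b$ to $\tr[(1-\Pi)A_1^2]$ is smallest when this weight sits on the largest eigenvalues. It is therefore at least
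\[
N_b\frac{(nh)^4}{\pi^4}\int_{1+n_b/N_b}^\infty\frac{dz}{z^4}=\frac{n|b|}{3\pi^4\nu_b^3},\qquad\nu_b=\frac{n_b+N_b}{n|b|}.
\]
Along a further subsequence, the $\nu_b$ converge to the values of a step function $\nu\ge1/K$. It has mass at most $1+\eps$ and does not depend on $i$. Define $s_\nu$ by (\ref{H}) on $[-B,0]$. Since $\tr S^2\ge\tr[(1-\Pi)A^2]$, we obtain for $\kappa\in\mathcal C_i$
\begin{equation}\label{rho}
\frac{\sigma^2\rho}{2\sqrt n}\ge\Big(\frac{\sigma^4}{6\pi^4}\int\frac{k_i^2}{\nu^3}\Big)^{1/2}-o(1)\ge s_\nu-C\eps'-o(1).
\end{equation}
In particular $\rho^2$ is of order $n$. Here and below, the constants multiplying $\eps'$ depend only on $\sigma$, $B$ and $K$.

Now consider the flow
\[
\Phi_\alpha g=\exp(\alpha M/\rho)\,g .
\]
It acts on finitely many coordinates and preserves all filter outputs, because $\Pi M=0$. A Gaussian quadratic form differs from its trace by the order of its Hilbert-Schmidt norm. So (\ref{alg}) gives, for $\kappa\in\mathcal C_i$,
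\begin{equation}\label{lln}
\begin{gathered}
\langle Ag,Mg\rangle=\rho^2/2+o(n),\qquad\langle Sg,Mg\rangle=\rho^2/2+o(n),\\
\|Mg\|\le\rho+o(\sqrt n),\qquad\|(A_\kappa-A)g\|\le(C\eps'+o(1))\sqrt n .
\end{gathered}
\end{equation}
For the last bound, use $\|A_{\kappa-k_i}g\|\le\eps'\|A_1g\|$. The primitive of $Mg$ is a neutral Gaussian path whose increments have variance at most $C|t-t'|$, so it is uniformly $O(n^{-1/2+})$.

All these estimates persist when an $L^2$-bounded function is added to $g$. Hence they hold under $Q$, by (a). They also hold along the flow for bounded $\alpha$, since $\|\Phi_\alpha g-g\|\le C\|Mg\|/\rho$. The velocity of $W$ along the flow is thus neutral and uniformly $O(n^{-1+})$, and $X$, $\Delta'$ and $\kappa$ move by $O(n^{-1+})$. From (\ref{first}), (\ref{lln}) and (\ref{rho}),
\begin{equation}\label{speed}
n^{3/2}\,\frac{\partial_\alpha Y}{\dot Y}=\frac{\sigma^2}{\rho\sqrt n}\langle A_\kappa g,M\Phi_\alpha g\rangle+o(1)\ge s_\nu-C\eps'-o(1).
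\end{equation}
By (\ref{holder}), we could choose $\eps'$ in advance so that this exceeds $(1-\eps)s_\nu$ outside a set of $Q$-probability $\eps$.

Next put $N_n(g)=(\langle g,Sg\rangle-\tr S)/\rho$. Then
\[
\partial_\alpha\log L_\alpha=-N_n(\Phi_\alpha g),\qquad\partial_\alpha N_n(\Phi_\alpha g)=\frac{2}{\rho^2}\langle S\Phi_\alpha g,M\Phi_\alpha g\rangle=1+o(1).
\]
Thus $L_\alpha=\exp(-\alpha N_n-\alpha^2/2+o(1))$. By (b), $N_n$ is asymptotically standard normal and independent of $\kappa$. For large fixed $\alpha_0$, outside a set of $Q$-probability $\eps$,
\begin{equation}\label{Lint}
\int_{-\alpha_0}^{\alpha_0}L_\alpha\,d\alpha\ge(1-\eps)\sqrt{2\pi}\,e^{N_n^2/2}.
\end{equation}

Let $\Sigma_i$ be the set of spikes with $\kappa\in\mathcal C_i$ for which these estimates hold, with fixed constants, for $|\alpha|\le2\alpha_0$. Their union $\Sigma$ has $Q$-probability at least $1-4\eps$ for large $n$. By (\ref{speed}), $Y$ increases strictly along each such orbit segment, so the map in (c) is injective. Tubes with different $i$ are disjoint, because $\kappa$ moves by $o(1)$ and the $\mathcal C_i$ are separated. Summing (\ref{tube}) over $i$, and normalizing $\nu$ to mass one, gives
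\[
E_Q[\phi\Lambda_n;\Sigma]\le u':=(1+C\eps)u,\qquad\Lambda_n=\sqrt{2\pi}\,s_\nu\,e^{N_n^2/2},
\]
with an absolute constant $C$.

We finish with the Neyman-Pearson argument. Let $\Lambda=\sqrt{2\pi}\,s_\nu e^{N^2/2}$, with $N$ an independent standard normal variable. It has no atoms and infinite mean, so we can choose $c$ with $E[\Lambda;\Lambda\le c]=u'$. Since $\phi\le\phi\Lambda_n/c+(1-\Lambda_n/c)^+$,
\[
\limsup E_Q\phi\le4\eps+u'/c+E(1-\Lambda/c)^+=4\eps+\Pr(\Lambda\le c).
\]
The event $\{\Lambda\le c\}$ has the form $\{|N|\le\ell/2s_\nu\}$, where $\ell$ is a function of $s_\nu$. Integrating over $N$ gives $E_Q\ell=u'$. Hence $\Pr(\Lambda\le c)\le H^B(u')$. Letting $\eps\to0$ proves the first assertion of Theorem \ref{t1}.

\step{3. A predictor built from filter outputs.}
On each cell use as filters $1$, $t$, and the first $K_I$ sines in (\ref{sines}), with $K_I$ bounded. Let $\hat W$ be the conditional mean of $W$ given their outputs. Then $\eta=W-\hat W$ is neutral, and $v(t)=E_P\eta(t)^2\le\sigma^2h$. The predictor is
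\begin{equation}\label{pred}
d\hat X=\big[F+\tfrac12v(t)F_{VV}\big](\hat X)\,dt+e\,d\hat W .
\end{equation}
The correction term follows an idea of Foster, Lyons and Oberhauser \cite{flo}. If $\hat X$ blows up, we switch the detector off.

Let $U_I$ be $\int_I(W-\bar W)^2$ minus its conditional mean given the outputs. Under $P$, the $U_I$ are independent centered quadratic forms. Conditioning on the sines alone shows that
\begin{equation}\label{varU}
E_PU_I^2\le2\sigma^4\sum_{j>K_I}\frac{h^4}{\pi^4j^4}\le\frac{2\sigma^4h^4}{3\pi^4K_I^3}.
\end{equation}

\begin{lemma}\label{local}
Solve (\ref{model}) and (\ref{pred}) on $[t_0,t_1]$ from initial values that depend only on the past and differ by $D_0=\hat X_{t_0}-X_{t_0}$.

(i) For fixed $X_{t_0}$, as $h\to0$ and $D_0\to0$, we have $\hat X\to X$ uniformly and
\[
\hat X_{t_1}-X_{t_1}=J(t_1,t_0)D_0-\tfrac12\sum_IJ(t_1,t_I)F_{VV}(X_{t_I})U_I+o(h^{3/2}+|D_0|).
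\]
The sum is $O(h^{3/2})$. These estimates are uniform over bounded probe coordinates.

(ii) Let $t_1-t_0=1$, $K_I=0$, $D_0=0$, $m\ge1$ and $h\le e^{-Cm}$. Outside an event of probability $Ce^{-m}$, either $|\hat X_{t_1}-X_{t_1}|\le e^{Cm}h^{3/2}$, or the $C^4$ norm of $F$ within distance $1/2$ of the path of $X$ exceeds $m$.
\end{lemma}

\emph{Proof.} Put $D=\hat X-X+e\eta$, which equals $\hat X-X$ at the ends of the cells. Let $\zeta$ be $\sqrt h$ plus the largest oscillation of $W$ on a cell. Then $|\eta|\le C\zeta$ and $\zeta=O(h^{1/2-})$. Taylor expansion about $X_t$ gives
\[
\dot D=(DF)D-\eta F_V+\tfrac12(\eta^2+v)F_{VV}-\big(\tfrac16\eta^3+\tfrac12v\eta\big)F_{VVV}+O(\zeta^4+\zeta|D|+|D|^2).
\]
Apply variation of constants, and write $b_j(t)=J(t,t_0)^{-1}\partial_V^jF(X_t)$ for $j=1,2,3$. On a cell, with $w=W_t-W_{t_I}$ and coefficients evaluated at $t_I$,
\[
b_1(t)=b_1+b_2w+\tfrac12b_3w^2+b_0\,(t-t_I)+O(\zeta^3),\qquad b_2(t)=b_2+b_3w+O(\zeta^2),
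\]
and $b_3(t)=b_3+O(\zeta)$. All coefficients, including $b_0$, depend only on the past of $t_I$.

Integrate over the cell. The coefficient of $b_1$ vanishes because $\eta$ is neutral. The coefficient of $b_2$ is
\[
\int_I\big[-w\eta+\tfrac12(\eta^2+v)\big]dt=-\tfrac12\int_I\big[w^2-(w-\eta)^2-v\big]dt=-\tfrac12U_I ,
\]
where we used that $\bar w$ is a function of the outputs. The coefficients of $b_0$ and $b_3$ are odd functions of the noise in the cell, with $L^2$ norm $O(h^{5/2})$.

The sum over cells thus consists of the martingale $-\frac12\sum b_2U_I$, of size $h^{3/2}$, and a second martingale of size $h^2$. An incomplete cell contributes $O(h\zeta)$. Gronwall's inequality gives $\sup|D|=O(|D_0|+h^{3/2-})$. Substituting this in the remainder proves the expansion in (i).

A bounded shift of the probe coordinates adds to $F$ a term $e\psi(t)$ that is smooth on each cell. It changes $\eta$ by $O(h^2)$, and it changes the sum in (i) by $O(h^{2-})$ through the $U_I$. The pathwise estimates are uniform in the shift, and the $b_j$ are adapted and smooth in it. After stopping, the martingale estimates therefore hold in any $L^2$ Sobolev norm with respect to the shift. Sobolev's inequality makes them uniform.

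For (ii), stop when the bound $m$ first fails. All coefficients and constants are then at most $e^{Cm}$. By Doob's inequality, both martingales are at most $e^{Cm}h^{3/2}$ outside an event of probability $e^{-m}$. Also $P(\zeta>h^{0.49})\le Ch$. For $h\le e^{-Cm}$ with $C$ large, the same Gronwall argument applies. $\square$

\step{4. The remote past.}
From now on assume (C). For $0<\lambda'<\lambda$ and integer $k$, use the Lyapunov norms \cite{arnold}
\[
|z|_k=\sup_{j\ge0}e^{\lambda'j}|J(k+j,k)z|,\qquad R_k=\sup_{|z|=1}|z|_k .
\]
They satisfy $|z|\le|z|_k$ and $|J(k+1,k)z|_{k+1}\le e^{-\lambda'}|z|_k$. The sequence $R_k$ is stationary and finite, and $\log R_k-\log R_{k+1}\le\lambda+C\Gamma_k$. The ergodic theorem then gives $\log R_k=o(|k|)$ almost surely. Also, $P(\Gamma_k>\sqrt{|k|})$ is summable. By (a), $Q$-almost surely,
\begin{equation}\label{decay}
|\Delta'(t)|+|\kappa(t)|\le e^{-\lambda|t|+o(|t|)}\qquad(t\to-\infty).
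\end{equation}

\begin{lemma}\label{past}
Fix $\eps>0$ and $0<\lambda_0<\lambda$, and let $B$ be sufficiently large. Let $T\to\infty$ with $T=O(\log n)$. Then $\eps n$ filters supported in $[-T,-B]$ give an estimate $\hat X_{-B}$ such that, for large $n$, with probability at least $1-\eps$ under both $P$ and $Q$,
\[
|J(-1,-B)(\hat X_{-B}-X_{-B})|\le\eps n^{-3/2}+e^{-\lambda_0T}.
\]
\end{lemma}

\emph{Proof.} Take $T$ to be an integer, and put $T'=T-\lfloor\sqrt T\rfloor$. Choose an orthonormal basis of $L^2(-\infty,0)$ whose $j$th element is supported in $[-j,0]$. Shift its first $\lfloor\sqrt T\rfloor$ elements to end at $-T'$. By (C), stationarity and martingale convergence, their outputs determine $X_{-T'}$ up to an error $o(1)$.

From this estimate, run (\ref{pred}) with $\lfloor\eps n/4k^2\rfloor$ cells and $K_I=0$ on each interval $[k,k+1]$, for $-T'\le k<-B$. This uses fewer than $\eps n$ filters in all.

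Put $z_k=|\hat X_k-X_k|_k$, and apply Lemma \ref{local}(ii) with $m=\sqrt{|k|}$ to the solution started at $\hat X_k$. Discard the exceptional events and the events $\Gamma_k>\sqrt{|k|}$. Their total probability tends to zero as $B\to\infty$, uniformly for large $n$. As long as $e^{C\Gamma_k}z_k\le1/2$,
\begin{equation}\label{rec}
z_{k+1}\le\big(e^{-\lambda'}+R_{k+1}e^{C\Gamma_k}z_k\big)z_k+\beta_k(\eps n)^{-3/2},\qquad\beta_k=R_{k+1}e^{C\sqrt{|k|}} .
\end{equation}
Choose $\lambda_0<\lambda''<\lambda'<\lambda$. Outside a further event of probability $o(1)$, induction gives
\[
z_k\le z_{-T'}\,e^{-\lambda''(k+T')}+(\eps n)^{-3/2}\sum_{-T'\le j<k}e^{-\lambda''(k-1-j)}\beta_j .
\]
To close the induction, the right side times $R_{k+1}e^{C\Gamma_k}$ must be uniformly $o(1)$. For the first term this holds because $z_{-T'}=o(1)$, while $\sup_{k\ge-T'}R_{k+1}e^{C\Gamma_k-\lambda''(k+T')}$ is finite with a law independent of $T'$. For the second term the product is $n^{-3/2}e^{o(T)}$, which tends to zero.

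The quantity in the lemma is at most $e^{-\lambda'(B-1)}z_{-B}$, and hence at most
\[
Ce^{-\lambda''T'}+C(\eps n)^{-3/2}\sum_{j<-B}e^{-\lambda''|j|}\beta_j .
\]
The last sum tends to zero almost surely as $B\to\infty$. This proves the claim under $P$, and (a) gives it under $Q$. $\square$

\step{5. The bound is attained.}
We first show that $H^B\to H$. Given a density $\nu$ on $[-B,0]$, let $\tilde\nu=(1-\eps)\nu+\eps Bt^{-2}1_{t<-B}$. Then
\[
s_{\tilde\nu}^2\le(1-\eps)^{-3}s_\nu^2+C\eps^{-3}\int_{-\infty}^{-B}t^6\kappa^2dt .
\]
By (\ref{decay}) and (\ref{holder}), the last term becomes negligible relative to $s_\nu^2$ as $B\to\infty$, uniformly in $\nu$. Hence $H^B\to H$, and Step 2 gives $\limsup H_n(un^{-3/2})\le H(u)$. The same construction gives a density with $s_\nu<\infty$ almost surely, so $H(u)\to1$ as $u\to\infty$.

For the lower bound, take $\nu$ and $\ell$ nearly optimal in (\ref{H}). By approximation in $L^1(Q)$, we may assume that $\ell$ is a bounded continuous function of the path on a finite interval, supported in a regular set of a probe.

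Fix $\eps>0$, and take $B$ large enough for this interval and for Lemma \ref{past}, with $T=\lceil2\lambda_0^{-1}\log n\rceil$. On $[-B,0]$, add $\eps/B$ to $\nu$ and average it over small blocks. This gives a positive step function $\nu'$ of mass at most $1+\eps$. By dominated convergence, we can arrange that $s_{\nu'}\le s_\nu+\eps$ with $Q$-probability $1-\eps$, where $s_{\nu'}$ is computed on $[-B,0]$.

Continue the predictor from $-B$ to $0$ with $nh\to K>3B/\eps$ and $K_I=\lceil K\nu'(t_I)\rceil$. The total number of filters is at most $(1+3\eps)n$. Let $\hat Y$ be the $Y$ coordinate of $\hat X_0$, and $F^Y$ the $Y$ component of $F$. Use the detector
\[
\phi=1\Big\{|\hat Y|<\tfrac12n^{-3/2}\,\ell(\hat X)\,F^Y(\hat X_0)\Big\}.
\]

Under $Q$ we have $Y=0$. On the event of Lemma \ref{past}, Lemma \ref{local}(i) and (a) give
\[
n^{3/2}\,\frac{\hat Y}{\dot Y}=-\tfrac12n^{3/2}\sum_I\kappa(t_I)U_I+\mathcal E+o(1),\qquad|\mathcal E|\le\eps|Z(-1)| .
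\]
Here $\kappa=Z(-B)b_2$. Freeze the adapted factor $b_2$ on short blocks. The martingale estimate of Lemma \ref{local} shows that the resulting error tends to zero with the block length, uniformly in $n$ and over bounded probe coordinates. The block sums of the $U_I$ are quadratic forms covered by (b). So the first term on the right tends in law to $s'N$, with $N$ standard normal and independent of the path. By (\ref{varU}),
\[
s'^2=\lim\frac{n^3}{4}\sum_I\kappa(t_I)^2E_PU_I^2\le s_{\nu'}^2 .
\]
It follows that $\liminf E_Q\phi\ge E_QG(\ell/s_\nu)$, up to an error that vanishes with $\eps$.

To estimate $E_P\phi$, condition on $\omega^\perp$ for the probe. Where $\ell(\hat X)>0$, the path $\hat X$ is bounded on $[-1,0]$. Linearizing (\ref{pred}) shows that there, for large $n$, $\nabla_\xi\hat Y$ is bounded away from zero and the Hessian is bounded nearby. Thus (\ref{slab}) holds for $\hat Y$, and $n^{3/2}E_P[\phi\mid\omega^\perp]$ is bounded by a constant depending only on $\ell$.

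On the event of Lemma \ref{past}, $\hat X\to X$ and $\nabla_\xi\hat Y\to\nabla_\xi Y$, locally uniformly in $\xi$. There $n^{3/2}E_P[\phi\mid\omega^\perp]$ converges to $\int\gamma\,\ell\,\dot Y\,d\mathcal A/|\nabla_\xi Y|$. Lemma \ref{rice} now gives
\[
\limsup n^{3/2}E_P\phi\le rE_Q\ell+C\eps .
\]
Letting $\eps\to0$, we find $\liminf H_n(u'n^{-3/2})\ge H(u)$ for every $u'>u$. Since $H$ is continuous, Theorem \ref{t1} is proved. $\square$

\step{6. Information and memory.}
We first show that under (D), for every $\eps>0$ and uniformly over detectors whose filters are supported in $[-T,0]$,
\begin{equation}\label{memory}
E_Q\phi\le e^{(\lambda+12\eps)T}E_P\phi+o(1)\qquad(T\to\infty).
\end{equation}
It suffices to treat integer $T$. With $Q$-probability tending to one, on $[-T-1,-T]$ we have $\|\Delta\|_{L^2}\ge e^{-(\lambda+\eps)T}$ by (D), and $|\Delta'|\le e^{-(\lambda-\eps)T}$ by (\ref{decay}). Hence one of the first $e^{3\eps T}$ normalized cosines $\psi$ of this interval satisfies $|\langle\Delta,\psi\rangle|\ge e^{-(\lambda+3\eps)T}$.

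Translate $g$ by $\alpha\psi$, with $|\alpha|\le2\alpha_0$ and $\alpha_0=e^{-5\eps T}$. The detector does not change. By (\ref{rec}) without its last term, the path stays so close to $X$ that its one-step Jacobians contract the Lyapunov norms by $e^{-\lambda''}$. Taking $\lambda''>\lambda-\eps$, the chain rule gives $|\partial_\alpha^2Y|\le e^{-(\lambda-\eps)T}$. So $Y$ is strictly monotone on the segment.

With probability tending to one, all the coordinates $\langle g,\psi\rangle$ are at most $T$ in size, and then $L_\alpha\ge1/2$. Applying (\ref{tube}) for each $\psi$ separately and adding the results gives (\ref{memory}).

Now let $n$ and $T$ be as in Theorem \ref{t2}, and put $\mu=\min\{1,3p/2,\lambda q\}$. For a simple stationary point process of finite rate $r$, an interval of length $\delta$ is occupied with probability $r\delta(1+o(1))$; this is Korolyuk's theorem \cite{dvj}. It follows that $Q_\delta$ is within $o(1)$, in total variation, of the average of $Q$ over time shifts of at most $\delta$. A detector shifted in this way has the same $P$-mean and $n$ filters supported in $[-T-1,0]$.

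Suppose that $\mu<1$. Step 2 and (\ref{memory}) show that every detector with $E_P\phi\le\delta^{\mu+\eps}$ has $E_{Q_\delta}\phi=o(1)$, uniformly. Apply this to the event that the likelihood ratio of the outputs exceeds $\delta^{-\mu-\eps}$. That ratio is always at most $C/\delta$, so
\[
I_\delta\le(\mu+\eps+o(1))\log(1/\delta).
\]
For $\mu=1$ the bound $C/\delta$ suffices. The same argument with $\min\{1,3p/2\}$ in place of $\mu$ uses only Step 2, and hence only (A) and (B).

For the lower bound, replace $q=\infty$ by a large finite value if necessary. Since $Q_\delta$ tends weakly to $Q$, there is a regular set of a probe such that, with $Q_\delta$-probability $1-\eps$, the path lies in this set, $\xi$ is bounded, and $|Y|\le C\delta$. On this event, (\ref{slab}) shows that $\omega^\perp$ has a density with respect to $P$ that is bounded uniformly in $\delta$.

Lemmas \ref{local} and \ref{past} therefore transfer to $Q_\delta$. They give a predictor with at most $n$ filters in $[-T,0]$ such that, with $Q_\delta$-probability $1-3\eps$, we have $|\hat Y|\le\delta^{\mu-\eps}$ and $\hat X$ lies in a slightly larger regular set. This event depends only on the outputs. By (\ref{slab}) for $\hat Y$, its $P$-probability is at most $C\delta^{\mu-\eps}$. Relative entropy cannot increase when the outputs are replaced by the indicator of this event, so
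\[
I_\delta\ge(1-3\eps)(\mu-\eps)\log(1/\delta)-O(1).
\]
Letting $\eps\to0$ proves Theorem \ref{t2}. $\square$

\medskip
Two points in this argument have a direct interpretation. First, the filters of Step 5 are explicit. Near time $t$ they resolve the stimulus up to the angular frequency $\pi n\nu(t)$, and no other choice does better in the limit. Second, what they miss is the fluctuating power of the stimulus above that frequency. The curvature $F_{VV}$ converts this power into a drift of the state, and $Z$ converts the drift into a shift of the spike.

\bigskip
{\it Examples-}
Consider first the phase model of \cite{egu},
\[
d\theta=dt+\Delta_0(\theta)\circ dW,\qquad\Delta_0(\theta)=a\sin\theta+b(1-\cos\theta),\qquad(a,b)\ne(0,0),
\]
in the Stratonovich sense, with spikes at $\theta=0$. To put it in the form (\ref{model}), let $\chi_V$ be the time-$V$ flow of $\Delta_0$. Set $dV=-cV\,dt+dW$ with $c>0$, and $\theta=\chi_V(Y)$. Then
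\[
\dot Y=1/\chi_V'(Y)+cV\Delta_0(Y).
\]
The spikes are the zeros of the angle $Y$, and all of them are upward crossings. The derivatives of $F$ grow at most exponentially in the Gaussian variable $V$, and (A) follows.

Let $j(t)=\partial\theta_0/\partial\theta_t$. The chain rule gives
\[
\Delta=j\,\Delta_0(\theta),\qquad\Delta'=j\,\Delta_0'(\theta),\qquad\kappa=j\,\big(\Delta_0'^2-\Delta_0\Delta_0''\big)(\theta).
\]
The last factor is positive for small $\theta\ne0$, which gives (B). For $\Delta_0=\sin\theta$ we have $\kappa=j$. For $\Delta_0=1-\cos\theta$ we have $\kappa=\Delta$.

The vector fields $1$ and $\Delta_0$ generate the simple Lie algebra $sl(2,\mathbb R)$. So the unit-time maps are the projective actions of independent random matrices whose law has a support with nonempty interior. Furstenberg's theorem \cite{bl} applies to matrices in $SL(2,\mathbb R)$ with integrable log-norm that generate a noncompact group preserving no finite union of lines. It says that their top exponent is positive, and that the stationary measure, pushed forward from the remote past, converges to a point mass.

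Hence $\theta_0$ is a function of the past stimulus, and the phase contracts at a rate $\lambda>0$. Taking $c>\lambda$ gives (C). Finally, $\|\Delta\|_{L^2(-T-1,-T)}$ is $j(-T)$ times a positive stationary variable, so the ergodic theorem and (a) give (D). Both theorems therefore hold in full for these models, at every $\sigma>0$.

Next consider the HH model with any bias current and any $\sigma>0$. The total conductance lies between two positive constants. Comparison with an Ornstein-Uhlenbeck process gives a stationary solution for which $\sup_{[0,1]}|V|$ has Gaussian tails. The derivatives of $F$ grow at most exponentially in $V$, so $\Gamma_k$ has all moments.

Mark spikes by $Y=m-m_0$, where $m$ is the sodium activation. The integral of the crossing rate over $m_0$ is at most $E_P|\dot m|$. Strong pulses drive $m$ across any level, and for almost every level all crossings are transversal. Thus (A) holds for almost every $m_0\in(0,1)$.

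If $\kappa$ vanished on $[-1,0]$, repeating the argument of (\ref{rough}) would give $Z\,\partial_V^kF=0$ there for all $k\ge2$. At $t=0$, this says that the analytic function $(1-m_0)\alpha_m(V)-m_0\beta_m(V)$ is affine. That is false, since $\beta_m$ grows exponentially under hyperpolarization while $\alpha_m$ tends to zero. So (B) holds.

Consequently, at least $\delta^{-2f/3+o(1)}$ linear features are needed to capture $f\log(1/\delta)$ of information about an HH spike, for $0<f\le1$. Any fixed number of features captures only $o(\log(1/\delta))$. These statements do not assume reliability. The matching constructions require (C), which we have not proved for this model.

Some hypothesis like (B) is necessary. If $F$ is linear and stable, then $\kappa=0$, and finitely many filters give $X_0$ exactly.

\bigskip
{\it Discussion-}
For smooth neurons satisfying (A)--(D), the size of the code can be read from the dynamics. Capturing asymptotically all the information at resolution $\delta$ takes $\delta^{-2/3+o(1)}$ features, spread over a time $(\lambda^{-1}+o(1))\log(1/\delta)$. The exponent $2/3$ is the same for all these neurons. The particular cell enters through $\lambda$ and $\kappa$.

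The results have limits. They are asymptotic, and do not say how good two features are at a resolution of one millisecond. They assume a white stimulus and no independent channel noise. They do not cover hard voltage thresholds with reset, nonlinear features, or detectors that use earlier spike times. Hypothesis (C) idealizes the reproducible spiking seen under frozen noise \cite{ms}. We have verified it, together with (D), only for the phase models above.

Ag\"uera y Arcas, Fairhall and Bialek \cite{arcas} posed the dimension question for the HH model and studied it numerically. They found that a curved two-dimensional description does better than a linear one. Maximally informative filters were introduced in \cite{sharpee}. For linear dynamics with a threshold, finite feature spaces were identified in \cite{hong,burak}. On the side of oscillators, the weak-noise relation of \cite{egu} was extended to the spike-triggered covariance in \cite{abe}, and the PRC was connected to information transmission in \cite{ss}. Theorems \ref{t1} and \ref{t2} concern the optimum over all filters, for nonlinear dynamics at finite noise.

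The closest mathematical work is in the numerical analysis of stochastic equations. Lower bounds for methods that sample $W$ at points go back to \cite{cc}, and sharp constants for such methods appear in \cite{mg}. General linear measurements of $W$ were studied for stochastic integrals in \cite{dick,prz}. Schemes of order $3/2$, and the role of $\int W^2dt$ in their error, are known \cite{tx,flo}, and Step 3 builds on them. The contribution here is the exact optimum over arbitrary filters on the infinite past, under the singular conditioning that a spike occurs at a given instant. The flow in Step 2 plays the role of a least favorable submodel in the asymptotic statistics of H\'ajek and Le Cam \cite{vdv}.

In \cite{egu}, the derivative of the PRC gives the first feature of the code. On a single trial, the roughness of that derivative determines, for reliable neurons, how much remains unexplained after the best $n$ features have been taken.

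\end{document}
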